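\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\wto}{\overset{w}{\longrightarrow}}

\title{Limit Distributions for Regularized Relative Entropies and the Dispersion of PPT Entanglement Testing}
\author{Claude}
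\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized relative entropies govern the asymptotics of quantum resource theories. They have no closed form, so the fluctuations of their estimators cannot be found by expanding a formula. We develop a limit distribution theory for them. For any family of free states obeying the Brand\~ao--Plenio axioms, we construct a state-independent observable on $n$ copies whose mean is the $n$-copy relative entropy up to $O(\log n)$ and whose variance is $O(n)$. At a faithful state, the resulting estimator of the regularized quantity has a centered normal limit if and only if the regularization converges faster than $n^{-1/2}$. We then prove that, for states with positive partial transpose (PPT), the regularization converges at rate $n^{-1+o(1)}$. The regularized PPT relative entropy of entanglement is shown to be additive, strongly superadditive and differentiable, and its estimator is asymptotically normal at every state. As an application, we obtain the exact second-order term in the generalized quantum Stein's lemma for PPT alternatives. For general alternatives, including separable states, we obtain an $O(\sqrt n)$ approximation by the $n$-copy relative entropy, and a necessary and sufficient condition for a Gaussian second-order term at faithful states.
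\end{abstract}

\begin{IEEEkeywords}
Regularized relative entropy, limit distribution, entanglement, partial transpose, hypothesis testing
\end{IEEEkeywords}

\section{Introduction}

Sreekumar and Berta \cite{SB} found the limit distributions of plug-in estimators of several quantum divergences and used them to calibrate hypothesis tests. Their method is a Taylor expansion of an explicit operator function. Many divergences with an operational meaning have no such expression. The basic example is the regularized relative entropy
\begin{align}
\D^\infty(\rho):=\lim_{n\to\infty}\frac{\D_n(\rho)}{n},\qquad \D_n(\rho):=\min_{\sigma\in\cF_n}\D(\rho^{\otimes n}\|\sigma), \label{eq:def}
\end{align}
where $\cF_n$ is a set of free states, such as the separable or the PPT states. By the generalized quantum Stein's lemma \cite{BP,HY,Lami}, $\D^\infty(\rho)$ is the optimal error exponent for testing $\rho^{\otimes n}$ against $\cF_n$. The limit in \eqref{eq:def} cannot be removed \cite{VW}, and the minimizers are in general unknown and correlated across copies.

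We ask whether $\D^\infty$ is differentiable, whether its estimators are asymptotically normal, and whether the same normal law gives the second-order term of the test. Our starting point is a single observable $\Lambda_n$, which depends on $\cF_n$ but not on $\rho$. Its outcome, divided by $n$, is an estimator $\hat D_n$. For a faithful $\rho$, we prove (Theorem \ref{thm:criterion}) that
\begin{align}
\sqrt n\big(\hat D_n-\D^\infty(\rho)\big)\wto N(0,V)\ \text{ for some } V\quad\Longleftrightarrow\quad \D_n(\rho)-n\D^\infty(\rho)=o(\sqrt n). \notag
\end{align}
In that case, $\D^\infty$ is differentiable at $\rho$ and $V=V(\rho)$ is the variance of its gradient.

Our main result (Theorem \ref{thm:ppt}) verifies this criterion for PPT states. Uniformly in $\rho$,
\begin{align}
0\le \D_n(\rho)-n\D^\infty(\rho)\le n^{o(1)}. \notag
\end{align}
The proof also shows that the regularized PPT relative entropy is additive on tensor products of different states. As a consequence (Theorem \ref{thm:stein}), for every bipartite state $\rho$, the optimal type II error probability against all PPT states, at type I error $\varepsilon\in(0,1)$, satisfies
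\begin{align}
-\log\beta_{n,\varepsilon}(\rho)=n\D^\infty(\rho)+\sqrt{nV(\rho)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n). \label{eq:second}
\end{align}
Here $\Phi$ is the standard normal distribution function. For separable states, we prove that $-\log\beta_{n,\varepsilon}(\rho)=\D_n(\rho)+O(\sqrt n)$, and that at faithful states \eqref{eq:second} is equivalent to the criterion above. We do not decide whether the criterion always holds in the separable case.

Two ideas replace the Taylor expansion. First, after purifying the copies, $\Lambda_n$ is a Lipschitz operator on a symmetric subspace, up to an error $O(\log n)$. Its limit law can therefore be read off from its mean values in nearby product states. Second, for PPT states we construct matching primal and dual solutions by a recursion over block lengths.

\subsection{Related Work}

For a known second argument, Hayashi \cite{Hay} constructed an asymptotically normal and efficient estimator of $\D(\rho\|\sigma)$ from Schur--Weyl duality. When $\cF_n=\{\sigma^{\otimes n}\}$, our estimator agrees with his up to $O(n^{-1}\log n)$. The Cram\'er--Rao bound for functionals of a state is treated in \cite{TAD}, and its attainment by quantum U-statistics in \cite{DWC}.

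The generalized quantum Stein's lemma was formulated in \cite{BP}. After a gap was found \cite{gap}, it was proved in \cite{HY,Lami}. These results concern the first order. Second-order expansions are known for two fixed states \cite{TH,Li} and for certain composite problems with a single-letter exponent \cite{HT}. The closest work is that of Fang, Fawzi and Fawzi \cite{FFF1,FFF2}. They assume that the polar sets of $\cF_n$ are closed under tensor products, and obtain $\D_n-n\D^\infty=O(\log n)$ together with a remainder $O(n^{2/3}\log n)$ in the testing problem. Their assumption holds for the Rains set and for the relaxations of the PPT set introduced in \cite{WJZ}, but fails for the PPT set itself. For the latter, $\D^\infty$ has been evaluated on special families such as Werner states \cite{Aud}. We are not aware of an earlier proof of its additivity or differentiability, or of \eqref{eq:second}. See \cite{review} for a recent survey of these measures.

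We use several ideas from earlier work. The operator $\omega_n$ below is the de Finetti operator of \cite{CKR}, and the choice of $\sigma_n$ follows the determinant argument of Kiefer and Wolfowitz \cite{KW}. Symmetric purifications and replacement noise appear in \cite{BP,Lami}, and a bosonic limit appears in \cite{Lami}. Lemma \ref{lem:lip} is related to the Wasserstein continuity of the relative entropy of entanglement in \cite{MSR}. Lemma \ref{lem:tech}(ii) is in the spirit of Rieffel \cite{Rie}. The chains in Section \ref{sec:pptproof} come from \cite{WJZ,LMR}. The idea of closing a chain where its increment is small is due to Lami, Mele and Regula \cite{LMR}, who used it for the zero-error entanglement cost. Their chain length grows with the dimension, and hence exponentially in $n$. The recursion that removes this growth is the new step.

\subsection{Paper Organization}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the main results, and Section \ref{sec:app} applies them to hypothesis testing and tomographic estimators. Section \ref{sec:concl} lists open questions. Proofs are in Section \ref{sec:proofs}, with one technical lemma deferred to the Appendix.

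\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\HH=\mathbb C^d$ with $d\ge2$. Logarithms are natural unless a base is shown, $\norm{\cdot}$ is the operator or vector norm, and $\wto$ denotes weak convergence. The law $N(0,0)$ is the point mass at zero. A state is faithful if it is positive definite. For an operator $a$ on one copy, $a^{(n)}:=\sum_{i=1}^na_i$, where $a_i$ acts on the $i$th copy.

For a state $\rho$ and $\sigma\ge0$, let $\D(\rho\|\sigma):=\tr{\rho(\log\rho-\log\sigma)}$ if $\rho\ll\sigma$ (inclusion of supports), and $\infty$ otherwise. This quantity is jointly convex and is nonincreasing in $\sigma$. Measuring in an eigenbasis of $Z>0$ gives
\begin{align}
\D(\rho\|\sigma)\ge\tr{\rho\log Z}-\log\tr{\sigma Z}. \label{eq:var}
\end{align}

\subsection{Free Sets and Regularized Relative Entropy}

\begin{definition}[Admissible family, cf. \cite{BP}]
For each $n$, let $\cF_n$ be a compact convex set of positive semi-definite operators on $\HH^{\otimes n}$ with trace at most one. The family is admissible if it is closed under permuting copies, tracing out a copy and taking tensor products, and if $\cF_1$ contains a faithful state $\tau$.
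\end{definition}

All families below are admissible. Unless stated otherwise, $C$ denotes a constant that depends only on the family and may change from line to line. For $\HH=\HH_A\otimes\HH_B$, let $X^\Gamma$ be the partial transpose of $X$ on all $B$ systems. The separable states, the PPT states $\{\sigma\ge0:\sigma^\Gamma\ge0,\ \tr{\sigma}=1\}$ and the Rains sets $\{\sigma\ge0:\|\sigma^\Gamma\|_1\le1\}$ are admissible.

Write $\D(\nu\|\cF_n):=\min_{\sigma\in\cF_n}\D(\nu\|\sigma)$. The sequence $\D_n(\rho)$ is subadditive, so $0\le n\D^\infty\le\D_n\le Cn$. Expanding $(t\rho+(1-t)\rho')^{\otimes n}$ as a mixture of product states shows that $\D^\infty$ is convex.

\subsection{Permutation-invariant Operators}

Let $\cA_n$ be the algebra of permutation-invariant operators on $\HH^{\otimes n}$, and let $\cT$ denote averaging over permutations. Let $\KK:=\HH\otimes\HH'$, where $\HH'$ is a copy of $\HH$. Let $\Sy_n$ be the symmetric subspace of $\KK^{\otimes n}$, with projection $\Pi_n$ and dimension $N_n\le(n+1)^{d^2}$. We let $A\in\cA_n$ act on $\Sy_n$ as the restriction of $A\otimes I$. If $\psi\in\KK$ purifies $\rho$, then a Hermitian $A\in\cA_n$ has the same outcome distribution in $\rho^{\otimes n}$ and in $\psi^{\otimes n}$.

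Set $\omega_n:=\operatorname{Tr}_{\HH'^{\otimes n}}[\Pi_n]$, so that $\tr{\omega_n}=N_n$. This operator commutes with permutations and with $v^{\otimes n}$ for every unitary $v$. By Schur--Weyl duality, it is central in $\cA_n$. Every positive $P\in\cA_n$ has a purification in $\Sy_n$, namely the vectorization of $P^{1/2}$. Also, $\Pi_{n+m}\le\Pi_n\otimes\Pi_m$. Hence
\begin{align}
P\le\tr{P}\,\omega_n\quad(0\le P\in\cA_n),\qquad\qquad \omega_{n+m}\le\omega_n\otimes\omega_m. \label{eq:omega}
\end{align}
In particular, $\omega_n>0$.

\section{Main Results}\label{sec:main}

\subsection{A State-independent Estimator}

Let $\sigma_n$ maximize $\tr{\omega_n\log\sigma}$ over $\sigma\in\cF_n\cap\cA_n$. Since $\tau^{\otimes n}$ is feasible, $\sigma_n>0$. Define
\begin{align}
\Lambda_n:=\log\omega_n-\log\sigma_n, \notag
\end{align}
and let $\hat D_n$ be the outcome of measuring $\Lambda_n/n$ on $\rho^{\otimes n}$.

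\begin{theorem}[Mean and variance]\label{thm:moments}
For every state $\rho$ and every $n$,
\begin{align}
0\le n\,\mathbb E[\hat D_n]-\D_n(\rho)\le2\log N_n,\qquad \operatorname{Var}(\hat D_n)\le\frac Cn. \notag
\end{align}
\end{theorem}

The fluctuations of $\hat D_n$ are thus always $O(n^{-1/2})$. Up to a logarithmic term, its bias is the error made by stopping the regularization at $n$ copies.

\subsection{Asymptotic Normality}

At a faithful state, the size of this bias decides whether the limit is a centered normal.

\begin{theorem}[Criterion for a normal limit]\label{thm:criterion}
Let $\rho>0$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\D_n(\rho)-n\D^\infty(\rho)=o(\sqrt n)$.
\item $\sqrt n\big(\hat D_n-\D^\infty(\rho)\big)\wto N(0,V)$ for some $V\ge0$.
\end{enumerate}
When they hold, $\D^\infty$ is Fr\'echet differentiable at $\rho$. If $G_\rho$ denotes its gradient, which is defined up to a multiple of $I$, then
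\begin{align}
V=V(\rho):=\tr{\rho G_\rho^2}-\tr{\rho G_\rho}^2. \label{eq:V}
\end{align}
\end{theorem}

The variance \eqref{eq:V} is the quantum Cram\'er--Rao bound for estimating $\D^\infty(\rho)$; see \cite{TAD}. Condition (i) concerns only the state $\rho$. It holds, for instance, if $\D^\infty(\rho)=\D_k(\rho)/k$ for some $k$.

\begin{remark}[The criterion can fail]\label{rem:kink}
There is an admissible family on $\mathbb C^3$ for which $\D^\infty$ is not differentiable at $I/3$; see Section \ref{sec:critproof}. Hence (ii) does not follow from the axioms alone.
\end{remark}

A uniform version of (i) covers states of every rank. For a unit vector $\psi\in\KK$, let $F(\psi):=\D^\infty(\operatorname{Tr}_{\HH'}|\psi\rangle\langle\psi|)$.

\begin{theorem}[Differentiability and normality at all states]\label{thm:uniform}
Suppose that, for some $\gamma\in(0,1/2)$,
\begin{align}
\sup_\rho\big(\D_n(\rho)-n\D^\infty(\rho)\big)=O(n^\gamma). \label{eq:rate}
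\end{align}
Then $F$ is continuously differentiable on the unit sphere of $\KK$. For every state $\rho$, with purification $\psi$,
\begin{align}
\sqrt n\big(\hat D_n-\D^\infty(\rho)\big)\wto N\big(0,V(\rho)\big),\qquad V(\rho):=\tfrac14\norm{\nabla F(\psi)}^2. \notag
\end{align}
For $\rho>0$, this variance agrees with \eqref{eq:V}.
\end{theorem}

\subsection{PPT Relative Entropy of Entanglement}

\begin{theorem}[Convergence rate and additivity]\label{thm:ppt}
Let $\cF_n$ be the PPT states.
\begin{enumerate}[(i)]
\item There is an absolute constant $c$ such that, for every bipartite state $\rho$ of total dimension $d$ and every $n$,
\begin{align}
0\le\D_n(\rho)-n\D^\infty(\rho)\le c\,d^2\,4^{\sqrt{\log_2n}}\log(n+1). \label{eq:pptrate}
\end{align}
\item For every state $\rho_{A_1B_1A_2B_2}$, with the cut $A_1A_2:B_1B_2$,
\begin{align}
\D^\infty(\rho_{A_1B_1A_2B_2})\ge\D^\infty(\rho_{A_1B_1})+\D^\infty(\rho_{A_2B_2}). \notag
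\end{align}
Equality holds for $\rho_{A_1B_1}\otimes\rho_{A_2B_2}$.
\end{enumerate}
\end{theorem}

Part (i) approximates $\D^\infty$ by a finite convex program with an a priori error $d^2n^{-1+o(1)}$.

\begin{cor}\label{cor:families}
Condition \eqref{eq:rate} holds for the PPT states. It also holds whenever the polar sets $\{Z\ge0:\tr{\sigma Z}\le1\ \forall\sigma\in\cF_n\}$ are closed under tensor products. In both cases, the conclusions of Theorem \ref{thm:uniform} hold for every state.
\end{cor}

The rate in the second case is due to \cite{FFF1}. That case includes the Rains sets.

\section{Application}\label{sec:app}

\subsection{Second-order Asymptotics of Composite Hypothesis Testing}

For $\varepsilon\in(0,1)$, let
\begin{align}
\beta_{n,\varepsilon}(\rho):=\min\Big\{\max_{\sigma\in\cF_n}\tr{\sigma T}:\ 0\le T\le I,\ \tr{\rho^{\otimes n}T}\ge1-\varepsilon\Big\}. \notag
\end{align}

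\begin{theorem}[Second-order generalized Stein's lemma]\label{thm:stein}
\leavevmode
\begin{enumerate}[(i)]
\item For every admissible family, $|-\log\beta_{n,\varepsilon}(\rho)-\D_n(\rho)|\le C_\varepsilon\sqrt n$ for all $\rho$ and $n$, where $C_\varepsilon$ depends only on $\varepsilon$ and the family.
\item Under \eqref{eq:rate}, and in particular for the PPT states, the expansion \eqref{eq:second} holds for every $\rho$ and $\varepsilon$.
\item For every admissible family and $\rho>0$, an expansion of the form \eqref{eq:second} holds for all $\varepsilon$, with some $V(\rho)\ge0$, if and only if $\D_n(\rho)-n\D^\infty(\rho)=o(\sqrt n)$.
\end{enumerate}
In each case, the stated performance is attained by comparing $\hat D_n$ with a threshold.
\end{theorem}

Only the threshold depends on $\rho$. The proof does not use the first-order results \cite{HY,Lami}, which follow from Part (i) on dividing by $n$.

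\subsection{Plug-in and Tomographic Estimators}

Differentiability also extends the one-sample limit theorem of \cite{SB} to regularized divergences, with the same support condition on the estimator.

\begin{prop}[Limit distribution for plug-in estimators]\label{prop:plugin}
Assume \eqref{eq:rate}. Let $\rho_n\ll\rho$ be random states with $r_n(\rho_n-\rho)\wto L$, where $r_n\to\infty$. The restriction of $\D^\infty$ to the states $\rho'\ll\rho$ has a gradient $G_\rho$ at $\rho$, and
\begin{align}
r_n\big(\D^\infty(\rho_n)-\D^\infty(\rho)\big)\wto\tr{G_\rho L}. \notag
\end{align}
\end{prop}

\begin{proof}
On the support of $\rho$, the map sending $\rho'$ to the vectorization of $\sqrt{\rho'}$ is smooth near $\rho$. Compose it with $F$, and apply Theorem \ref{thm:uniform} and the delta method.
\end{proof}

For example, let $\rho>0$ be a multi-qubit state, and let $\hat\rho_n$ be the estimator of \cite{SB} that measures each nontrivial Pauli operator $\gamma_j$ on $n$ copies. It is shown there that $\sqrt n(\hat\rho_n-\rho)\wto\sum_j\zeta_j\gamma_j$, with independent $\zeta_j\sim N(0,(1-\tr{\rho\gamma_j}^2)/d^2)$. The regularized PPT relative entropy therefore satisfies
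\begin{align}
\sqrt n\big(\D^\infty(\hat\rho_n)-\D^\infty(\rho)\big)\wto N\bigg(0,\ \frac1{d^2}\sum_{j=1}^{d^2-1}\big(1-\tr{\rho\gamma_j}^2\big)\tr{G_\rho\gamma_j}^2\bigg). \notag
\end{align}

\section{Concluding Remarks}\label{sec:concl}

The rate of convergence of the regularization controls both the limit law of the estimator $\hat D_n$ and the second-order term in composite hypothesis testing. For PPT states, this rate is fast enough for both to be Gaussian at every state.

The main open question is whether $\D_n-n\D^\infty=o(\sqrt n)$ for separable states. By Theorem \ref{thm:criterion}, one faithful state at which $\D^\infty$ is not differentiable would refute this. It would also be of interest to replace the right-hand side of \eqref{eq:pptrate} by $O(\log n)$, and to find the order of the remainder in \eqref{eq:second}.

\section{Proofs}\label{sec:proofs}

For an operator $B$ on $\Sy_n$, a unit vector $\psi\in\KK$ and a unitary $u$ on $\KK$, write
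\begin{align}
\langle B\rangle_\psi:=\langle\psi^{\otimes n},B\psi^{\otimes n}\rangle,\qquad B^u:=u^{\otimes n}B(u^*)^{\otimes n},\qquad \Lip(B):=\max_{\norm a\le1}\big\|[a^{(n)},B]\big\|, \notag
\end{align}
where $a$ ranges over all operators on $\KK$. Note that $\Lip(G^{(n)})\le2n\norm G$. The number operator $\cN_\psi:=(I-|\psi\rangle\langle\psi|)^{(n)}$ has spectrum $\{0,\dots,n\}$, and its kernel is spanned by $\psi^{\otimes n}$. The next lemma is proved in the Appendix.

\begin{lemma}[Lipschitz operators on the symmetric subspace]\label{lem:tech}
\leavevmode
\begin{enumerate}[(i)]
\item For every $B$ and $\psi$,
\begin{align}
\big\|(B-\langle B\rangle_\psi)\psi^{\otimes n}\big\|^2\le\big\|\cN_\psi^{1/2}B\psi^{\otimes n}\big\|^2\le\frac{d^2\Lip(B)^2}{n+1}. \notag
\end{align}
\item Let $B_n$ be Hermitian operators on $\Sy_n$ such that $\Lip(B_n)$ and $\max_\psi|\langle B_n\rangle_\psi|$ are bounded. If $\min_\psi\langle B_n\rangle_\psi\ge-o(1)$, then $B_n\ge-o(1)I$.
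\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:moments}}

\noindent\textbf{Mean:} Since $\omega_n$ is central, the first-order optimality condition for $\sigma_n$ reads
\begin{align}
\tr{\sigma e^{\Lambda_n}}=\tr{\sigma\omega_n\sigma_n^{-1}}\le N_n \label{eq:kw}
\end{align}
for $\sigma\in\cF_n\cap\cA_n$. Applying $\cT$ extends it to all $\sigma\in\cF_n$.

Let $\sigma\in\cF_n\cap\cA_n$ and $A:=\sigma_n^{-1/2}\sigma\sigma_n^{-1/2}$. Applying \eqref{eq:omega} to the top spectral projection of $A$ gives $\norm A\le\tr{\omega_nA}\le N_n$. Thus $\sigma\le N_n\sigma_n$.

Let $\nu\in\cA_n$ be a state. By convexity, the minimum defining $\D(\nu\|\cF_n)$ is attained in $\cA_n$. Hence $0\le\D(\nu\|\sigma_n)-\D(\nu\|\cF_n)\le\log N_n$. Moreover, $-\log N_n\le\D(\nu\|\omega_n)\le0$, because $\tr{\omega_n}=N_n$ and $\nu\le\omega_n$. Subtracting yields
\begin{align}
0\le\tr{\nu\Lambda_n}-\D(\nu\|\cF_n)\le2\log N_n. \label{eq:mean}
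\end{align}
The claim on the mean is the case $\nu=\rho^{\otimes n}$.

\medskip
\noindent\textbf{Variance:} This follows from Lemma \ref{lem:tech}(i), the triangle inequality and the next lemma.

\begin{lemma}[Regularity of $\Lambda_n$]\label{lem:lip}
There is a Hermitian operator $\tilde\Lambda_n$ on $\Sy_n$ with $\|\tilde\Lambda_n-\Lambda_n\|\le C\log(n+1)$ and $\Lip(\tilde\Lambda_n)\le Cn$.
\end{lemma}

\begin{proof}
Let $u=I+v$ be unitary, with $0<\eta:=\norm v\le2$. Write $\operatorname{Ad}_v(Y):=vYv^*$, and let $\mathcal R(Y):=\tr Y\,\tau\otimes I/d$. Comparing Choi matrices shows that $\operatorname{Ad}_v\le\tr{v^*v}\tr{\,\cdot\,}I\le C\eta^2\mathcal R$ in the completely positive order. In the same order,
\begin{align}
\operatorname{Ad}_u\le(1+\eta)\,\mathrm{id}+(1+\eta^{-1})\operatorname{Ad}_v\le\mathcal M:=(1+\eta)\,\mathrm{id}+C\eta\,\mathcal R. \notag
\end{align}
Let $X:=(e^{-\Lambda_n}\otimes I)\Pi_n$. Its marginal on $\HH^{\otimes n}$ is $e^{-\Lambda_n}\omega_n=\sigma_n$. Replacing any set of copies by $\tau$ preserves $\cF_n$. Expanding $\mathcal M^{\otimes n}$ therefore shows that the marginal of $\mathcal M^{\otimes n}(X)$ is at most $e^{C\eta n}\sigma$ for some $\sigma\in\cF_n$. With the inverse taken on $\Sy_n$, \eqref{eq:kw} gives
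\begin{align}
\tr{X^{-1}X^u}=\tr{(e^{\Lambda_n}\otimes I)X^u}\le\tr{(e^{\Lambda_n}\otimes I)\mathcal M^{\otimes n}(X)}\le N_ne^{C\eta n}. \notag
\end{align}
Hence $X^u\le N_ne^{C\eta n}X$ on $\Sy_n$, and likewise with $u^*$ in place of $u$. By operator monotonicity of the logarithm,
\begin{align}
\|\Lambda_n^u-\Lambda_n\|\le Cn\norm{u-I}+\log N_n. \label{eq:coarse}
\end{align}

Set $r:=\log(n+1)/n$. Rescaling a bump function in an exponential chart gives a smooth probability density $k$ on the unitary group of $\KK$ that is supported in $\norm{u-I}\le r$ and satisfies $\int|\partial_ak|\,du\le C\norm a/r$. Here $a$ is Hermitian and $\partial_ak(u):=\frac d{ds}k(e^{-isa}u)|_{s=0}$. Let $\tilde\Lambda_n:=\int k(u)\Lambda_n^u\,du$. On the support of $k$, the right-hand side of \eqref{eq:coarse} is at most $Cnr$, which proves the first claim. Since $\int\partial_ak\,du=0$,
\begin{align}
\big\|[a^{(n)},\tilde\Lambda_n]\big\|=\Big\|\int\partial_ak(u)\,(\Lambda_n^u-\Lambda_n)\,du\Big\|\le Cn\norm a. \notag
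\end{align}
Splitting a general $a$ into Hermitian and anti-Hermitian parts completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}\label{sec:critproof}

We first show that the limit law is determined by mean values.

\begin{lemma}[From local means to the limit law]\label{lem:clt}
Let $\psi$ purify $\rho$, and let $G$ be Hermitian on $\KK$. Suppose that
\begin{align}
\big\langle\Lambda_n-G^{(n)}\big\rangle_{\psi_n}=o(\sqrt n) \label{eq:localmean}
\end{align}
for every sequence of unit vectors with $\norm{\psi_n-\psi}=O(n^{-1/2})$. Then, with $\mu:=\langle\psi,G\psi\rangle$,
\begin{align}
\sqrt n(\hat D_n-\mu)\wto N\big(0,\norm{(G-\mu)\psi}^2\big). \notag
\end{align}
\end{lemma}

\begin{proof}
Let $L_n:=(\tilde\Lambda_n-G^{(n)})/\sqrt n$, so that $\Lip(L_n)=O(\sqrt n)$. We claim that
\begin{align}
\norm{L_n\psi_n^{\otimes n}}\to0 \label{eq:strong}
\end{align}
for every sequence $\psi_n$ as in the statement.

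Complete $e_0:=\psi_n$ to an orthonormal basis $(e_j)$ of $\KK$. For $z\in\mathbb C^{d^2-1}$, put
\begin{align}
\xi_z:=\Big(e_0+n^{-1/2}\sum_{j\ge1}z_je_j\Big)^{\otimes n},\qquad f_n(w,z):=\langle\xi_{\bar w},L_n\xi_z\rangle. \notag
\end{align}
Then $f_n$ is entire and $\norm{\xi_z}^2\le e^{\norm z^2}$. Since \eqref{eq:localmean} holds along every such sequence, $f_n(\bar z,z)\to0$ locally uniformly. Together with Lemma \ref{lem:tech}(i), this bounds $\norm{L_n\xi_z}$ locally uniformly in $z$ and uniformly in $n$. By Montel's theorem, $(f_n)$ is a normal family. Each of its limit points is entire and vanishes on $\{w=\bar z\}$, and so vanishes identically. Hence $f_n\to0$ locally uniformly.

For a multi-index $\mathbf k$, the coefficient of $w^{\mathbf k}$ in $f_n(w,0)$ is the component of $L_n\psi_n^{\otimes n}$ along the unit vector with occupation numbers $(n-|\mathbf k|,\mathbf k)$, multiplied by
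\begin{align}
\bigg(\frac{n!}{n^{|\mathbf k|}(n-|\mathbf k|)!\,\mathbf k!}\bigg)^{1/2}\longrightarrow\frac1{\sqrt{\mathbf k!}}. \notag
\end{align}
So, for fixed $K$, the component of $L_n\psi_n^{\otimes n}$ in $\{\cN_{\psi_n}\le K\}$ tends to zero. By Lemma \ref{lem:tech}(i), the remaining component has squared norm $O(1/K)$, uniformly in $n$. This proves \eqref{eq:strong}. By Lemma \ref{lem:lip}, \eqref{eq:strong} also holds for $L_n':=(\Lambda_n-G^{(n)})/\sqrt n$.

Let $M_n:=(G-\mu)^{(n)}/\sqrt n$. For $t>0$, Duhamel's formula gives
\begin{align}
\big\|\big(e^{it(M_n+L_n')}-e^{itM_n}\big)\psi^{\otimes n}\big\|\le\int_0^t\Big\|L_n'\big(e^{is(G-\mu)/\sqrt n}\psi\big)^{\otimes n}\Big\|\,ds. \notag
\end{align}
The integrand tends to zero uniformly in $s$ by \eqref{eq:strong}. The outcome of $M_n+L_n'$ is $\sqrt n(\hat D_n-\mu)$, and that of $M_n$ is a normalized sum of centered i.i.d. variables. The claim follows from the classical central limit theorem and L\'evy's continuity theorem.
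\end{proof}

The second ingredient turns an affine lower bound on $\D^\infty$ into an operator inequality.

\begin{lemma}[Affine minorants]\label{lem:minorant}
Let $G$ be Hermitian on $\HH$, with $\tr{\rho'G}\le\D^\infty(\rho')$ for all states $\rho'$. Then $\D(\nu\|\cF_n)\ge\tr{\nu G^{(n)}}$ for every state $\nu\in\cA_n$, and $\Lambda_n\ge G^{(n)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, Lemma \ref{lem:lip} and $M\D^\infty\le\D_M\le CM$, the operators $(\tilde\Lambda_M-G^{(M)})/M$ satisfy the hypotheses of Lemma \ref{lem:tech}(ii). Thus $\Lambda_M\ge G^{(M)}-o(M)I$ on $\Sy_M$.

Take $M=kn$ and $\nu':=\cT(\nu^{\otimes k})$, which has a purification in $\Sy_M$. By subadditivity, convexity and \eqref{eq:mean},
\begin{align}
k\,\D(\nu\|\cF_n)\ge\D(\nu'\|\cF_M)\ge\tr{\nu'\Lambda_M}-2\log N_M\ge k\tr{\nu G^{(n)}}-o(k). \notag
\end{align}
Letting $k\to\infty$ proves the first claim. By \eqref{eq:mean}, the operator $\Lambda_n-G^{(n)}\in\cA_n$ then has nonnegative mean in every state of $\cA_n$, and so it is positive semi-definite.
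\end{proof}

\noindent\textbf{(i) implies (ii):} Since $\D^\infty$ is convex and $\rho>0$, there is a $G$ as in Lemma \ref{lem:minorant} with $\tr{\rho G}=\D^\infty(\rho)$. Then $B_n:=(\Lambda_n-G^{(n)})/\sqrt n\ge0$. By (i) and \eqref{eq:mean}, $\tr{\rho^{\otimes n}B_n}\to0$. Markov's inequality shows that the outcome of $B_n$ tends to zero in probability under $\rho^{\otimes n}$.

Let $\rho_n$ be states with $\norm{\rho_n-\rho}=O(n^{-1/2})$. Then $\tr{\rho_n^2\rho^{-1}}=1+\tr{(\rho_n-\rho)^2\rho^{-1}}=1+O(1/n)$. For every projection $P$, the Cauchy--Schwarz inequality gives
\begin{align}
\tr{\rho_n^{\otimes n}P}^2\le\tr{\rho_n^2\rho^{-1}}^n\tr{\rho^{\otimes n}P}=O(1)\tr{\rho^{\otimes n}P}. \notag
\end{align}
So the outcome of $B_n$ also tends to zero in probability under $\rho_n^{\otimes n}$. Its variance is bounded by Theorem \ref{thm:moments} and the triangle inequality. Convergence in probability and bounded variance imply convergence of the means, that is,
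\begin{align}
\tr{\rho_n^{\otimes n}B_n}\to0. \label{eq:Bmean}
\end{align}
This is \eqref{eq:localmean} for $G\otimes I$. Lemma \ref{lem:clt} yields (ii), with $V$ equal to the variance of $G$ in $\rho$.

Now take $\rho_n=\rho+H/\sqrt n$, with $H$ Hermitian and traceless. By \eqref{eq:mean} and \eqref{eq:Bmean},
\begin{align}
\tr{\rho_nG}\le\D^\infty(\rho_n)\le\frac1n\tr{\rho_n^{\otimes n}\Lambda_n}=\tr{\rho_nG}+o(n^{-1/2}). \notag
\end{align}
The directional derivative of the convex function $\D^\infty$ at $\rho$ is therefore $\tr{HG}$. It is linear in $H$, so $\D^\infty$ is differentiable at $\rho$ with gradient $G$.

\medskip
\noindent\textbf{(ii) implies (i):} The variables $\sqrt n(\hat D_n-\D^\infty(\rho))$ have bounded variance and converge weakly to a centered law. Their means thus tend to zero, and Theorem \ref{thm:moments} gives (i).

\medskip
\noindent\textbf{The example in Remark \ref{rem:kink}:} Let $\theta$ be the diagonal two-copy state with weights $\frac12,\frac14,\frac14$ on $|00\rangle,|12\rangle,|21\rangle$. Both of its marginals equal $\tau=\operatorname{diag}(\frac12,\frac14,\frac14)$. Let $\cF_n$ be the convex hull of all permuted tensor products of copies of $\theta$ and $\tau$. This family is admissible.

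Put $Z_t:=\operatorname{diag}\big(\sqrt{2/3},\,\sqrt{4/3}\,e^t,\,\sqrt{4/3}\,e^{-t}\big)$. Then $\tr{\theta Z_t^{\otimes2}}=1$, and $\tr{\tau Z_t}<1$ for small $|t|$. For these $t$, \eqref{eq:var} gives $\D^\infty(\rho')\ge\tr{\rho'\log Z_t}$ for all $\rho'$.

Let $\nu$ be the uniform mixture of $|00\rangle,|12\rangle,|21\rangle$. Lemma \ref{lem:minorant}, applied with a minorant that is tight at $I/3$, gives
\begin{align}
2\D^\infty(I/3)\le\D(\nu\|\theta)=\tfrac13\log\tfrac23+\tfrac23\log\tfrac43=2\tr{(I/3)\log Z_t}. \notag
\end{align}
So all these operators $\log Z_t$ are subgradients at $I/3$, and $\D^\infty$ is not differentiable there.

\subsection{Proof of Theorem \ref{thm:uniform}}

Let $F_n(\psi):=\langle\tilde\Lambda_n\rangle_\psi/n$, which is smooth. By \eqref{eq:rate}, \eqref{eq:mean} and Lemma \ref{lem:lip}, $\sup|F_n-F|=O(n^{\gamma-1})$.

For Hermitian $a$ with $\norm a\le1$, consider $h_n(s):=F_n(e^{isa}\psi)$ on $\mathbb R$. In every product state, $a^{(n)}$ has variance at most $n$. Centering $a^{(n)}$ in the outer commutator gives
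\begin{align}
|h_n''(s)|=\frac1n\Big|\big\langle[a^{(n)},[a^{(n)},\tilde\Lambda_n]]\big\rangle_{e^{isa}\psi}\Big|\le\frac{2\sqrt n\,\Lip(\tilde\Lambda_n)}n\le C\sqrt n. \notag
\end{align}
Landau's inequality $\sup|h'|^2\le4\sup|h|\sup|h''|$, applied to $h=h_{2n}-h_n$, yields $\sup|h_{2n}'-h_n'|=O(n^{(\gamma-1/2)/2})$. This bound is uniform in $\psi$ and $a$, and it is summable over $n=2^k$. Every tangent vector at $\psi$ has the form $ia\psi$. Hence $F_{2^k}$ converges in $C^1$, and $F$ is continuously differentiable.

Write the differential of $F$ at $\psi$ as $v\mapsto2\operatorname{Re}\langle g,v\rangle$, so that $\nabla F(\psi)=2g$. Since $F$ is invariant under phases, $\langle g,\psi\rangle=0$. Let $G:=F(\psi)I+|g\rangle\langle\psi|+|\psi\rangle\langle g|$. For unit vectors $\psi_n=\psi+O(n^{-1/2})$,
\begin{align}
\frac1n\langle\Lambda_n\rangle_{\psi_n}=F(\psi)+2\operatorname{Re}\langle g,\psi_n\rangle+o(n^{-1/2})=\langle\psi_n,G\psi_n\rangle+o(n^{-1/2}). \notag
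\end{align}
Lemma \ref{lem:clt} now gives a normal limit with variance $\norm g^2$. For $\rho>0$, Theorem \ref{thm:criterion} identifies the same variance with \eqref{eq:V}.

\subsection{Proof of Theorem \ref{thm:ppt}}\label{sec:pptproof}

\noindent\textbf{Chains:} A \emph{chain} is a finite or infinite sequence $S_0,S_1,\dots$ of positive semi-definite operators such that
\begin{align}
-S_{i+1}\le S_i^\Gamma\le S_{i+1}. \notag
\end{align}
Traces are nondecreasing along a chain. A PPT state $\sigma$ starts the chain $\sigma,\sigma^\Gamma,\sigma,\dots$. If $\pm A\le A'$ and $\pm B\le B'$, then $\pm A\otimes B\le A'\otimes B'$, and also $\tr{AB}\le\tr{A'B'}$ when the operators act on the same space. Termwise tensor products of chains are therefore chains. So are their images under $\cT$. Since $\tr{SZ}=\tr{S^\Gamma Z^\Gamma}$, any two chains on the same space satisfy
\begin{align}
\tr{S_iZ_j}\le\tr{S_{i+1}Z_{j+1}}. \label{eq:pair}
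\end{align}

\begin{definition}
Let $p\ge0$ and $w\ge1$ be integers. An $(n,p,w)$-\emph{certificate} is a pair of infinite chains $(X_i)$ and $(Z_i)$ in $\cA_n$, both constant from index $p$ on, such that
\begin{align}
\tr{X_p}\le w,\qquad Z_p=I,\qquad Z_0>0,\qquad X_0\ge\omega_nZ_0^{-1}. \notag
\end{align}
We call $p$ its length and $w$ its weight.
\end{definition}

To a certificate, we associate the $\Gamma$-invariant operators
\begin{align}
\Sigma:=\sum_{j=0}^p(X_j+X_j^\Gamma),\qquad\Omega:=\sum_{j=0}^p(Z_j+Z_j^\Gamma). \notag
\end{align}
We have $X_p^\Gamma\le X_p$ with equal traces, so $X_p^\Gamma=X_p$. Thus $\Sigma=X_0+\sum_{j<p}(X_{j+1}+X_j^\Gamma)+X_p$ is a sum of positive terms, and similarly for $\Omega$. It follows that
\begin{align}
\Sigma\ge X_0,\qquad\Omega\ge Z_0,\qquad\tr\Sigma\le2(p+1)w. \label{eq:SO}
\end{align}
In particular, $\Sigma/\tr\Sigma$ is a PPT state. By \eqref{eq:SO} and $\rho^{\otimes n}\le\omega_n$,
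\begin{align}
\D_n(\rho)\le\D\big(\rho^{\otimes n}\|\omega_nZ_0^{-1}\big)+\log\tr\Sigma\le\tr{\rho^{\otimes n}\log Z_0}+\log\big(2(p+1)w\big). \label{eq:upper}
\end{align}
On the other hand, $(Z_j^{\otimes k})_j$ is a chain that ends in $I$. By \eqref{eq:pair}, $\tr{\sigma Z_0^{\otimes k}}\le1$ for every PPT state $\sigma$ on $kn$ copies. Using \eqref{eq:var} and letting $k\to\infty$, we obtain
\begin{align}
n\D^\infty(\rho)\ge\tr{\rho^{\otimes n}\log Z_0}. \label{eq:lower}
\end{align}
So a certificate proves that $\D_n-n\D^\infty\le\log(2(p+1)w)$ for all states at once. We construct good certificates by alternating two operations.

\begin{lemma}[Concatenation]\label{lem:concat}
If an $(n,p,w)$-certificate and an $(m,p',w')$-certificate exist, then so does an $(n+m,\max\{p,p'\},ww')$-certificate.
\end{lemma}

\begin{proof}
Take $\bar X_i:=\cT(X_i\otimes X_i')$ and $\bar Z_i:=\cT(Z_i\otimes Z_i')$. Only the last condition in the definition needs an argument. Since $\omega_n$ is central, $X_0\ge\omega_nZ_0^{-1}$ is equivalent to
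\begin{align}
\begin{pmatrix}X_0&\omega_n^{1/2}\\\omega_n^{1/2}&Z_0\end{pmatrix}\ge0. \notag
\end{align}
Tensor the two block matrices of this form, pass to a principal submatrix, and apply $\cT$. This gives
\begin{align}
\begin{pmatrix}\bar X_0&Y\\Y&\bar Z_0\end{pmatrix}\ge0,\qquad Y:=\cT\big(\omega_n^{1/2}\otimes\omega_m^{1/2}\big). \notag
\end{align}
The operator $Y$ commutes with permutations and with every $v^{\otimes(n+m)}$, so it is central in $\cA_{n+m}$. By \eqref{eq:omega}, $Y\ge\omega_{n+m}^{1/2}$. Taking the Schur complement, $\bar X_0\ge Y^2\bar Z_0^{-1}\ge\omega_{n+m}\bar Z_0^{-1}$.
\end{proof}

\begin{lemma}[Trading weight for length]\label{lem:trade}
If an $(n,p,w)$-certificate exists, then so does an $(n,q,3N_n)$-certificate, where $q:=p+8(p+1)^2w$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of initial terms of finite chains $(S_0,\dots,S_q)$ with $\tr{S_q}\le1$. This set is compact and convex, is invariant under $\cT$, and contains $I/d^n$. Choose such a chain in $\cA_n$ that maximizes $\tr{\omega_n\log S_0}$. As in \eqref{eq:kw}, the operator $W:=\omega_nS_0^{-1}/N_n$ satisfies $\tr{WS}\le1$ for all $S\in\mathcal C$.

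\emph{The new dual chain.} The semidefinite program $\max\{\tr{WS}:S\in\mathcal C\}$ is strictly feasible, as a small multiple of the chain $(2^iI)_i$ shows. Its dual optimum is therefore attained. Let $U_i^\pm\ge0$ be the multipliers of the constraints $S_{i+1}\mp S_i^\Gamma\ge0$, and put $W_{i+1}:=U_i^++U_i^-$. Dual feasibility reads
\begin{align}
W_0:=(U_0^+-U_0^-)^\Gamma\ge W,\qquad W_i=(U_i^+-U_i^-)^\Gamma\quad(1\le i<q),\qquad W_q=\kappa I, \notag
\end{align}
where $\kappa\le1$ is the optimal value. Hence $W_0,\dots,W_{q-1},I,I,\dots$ is a chain. After applying $\cT$, it lies in $\cA_n$. The inequality $W_0\ge W$ gives $N_nS_0\ge\omega_nW_0^{-1}$.

\emph{Closing the primal chain.} We use the given certificate $(X_j),(Z_j)$ and its operators $\Sigma$ and $\Omega$. For $0\le P\in\cA_n$, \eqref{eq:omega} gives $Z_0^{1/2}PZ_0^{1/2}\le\tr{Z_0P}\omega_n$. Consequently,
\begin{align}
P\le\tr{Z_0P}\,\omega_nZ_0^{-1}\le\tr{\Omega P}\,\Sigma. \label{eq:dominate}
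\end{align}
By \eqref{eq:pair}, $\tr{S_{q-p}Z_j}\le\tr{S_qZ_{j+p}}\le1$ for all $j\ge0$. Since $Z_j^\Gamma\le Z_{j+1}$, it follows that $\tr{\Omega S_{q-p}}\le2(p+1)$.

Put $P_i:=S_{i+1}-S_i^\Gamma\ge0$. Because $\Omega^\Gamma=\Omega$, the following sum telescopes:
\begin{align}
\sum_{i=0}^{q-p-1}\tr{\Omega P_i}=\tr{\Omega S_{q-p}}-\tr{\Omega S_0}\le2(p+1). \notag
\end{align}
So there is an $i<q-p$ with
\begin{align}
\tr{\Omega P_i}\le\eta:=\frac{2(p+1)}{q-p}=\frac1{4(p+1)w}. \notag
\end{align}
For this $i$, \eqref{eq:dominate} gives $S_i^\Gamma\ge-P_i\ge-\eta\Sigma$. Define
\begin{align}
S_*:=S_i+S_i^\Gamma+2\eta\Sigma. \notag
\end{align}
Then $S_*^\Gamma=S_*$ and $S_*\pm S_i^\Gamma\ge0$. Hence $S_0,\dots,S_i,S_*,S_*,\dots$ is a chain. By \eqref{eq:SO}, $\tr{S_*}\le2+4\eta(p+1)w=3$. Multiplying this chain by $N_n$ and pairing it with the new dual chain gives the required certificate.
\end{proof}

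\noindent\textbf{Part (i):} Since $\omega_1=dI$ and $N_1=d^2$, the constant chains $X_i=dI$ and $Z_i=I$ form a $(1,0,N_1)$-certificate. By the two lemmas, a certificate of weight $3N_n$ exists for every $n$. Let $p_n$ be its least possible length, and put $\ell_n:=\max_{m\le n}\log(p_m+1)$. Then $\ell_1=0$.

Let $b\ge2$ be an integer. Any number of copies up to $bm$ splits into at most $b$ blocks of size at most $m$. Lemma \ref{lem:concat} gives a certificate with $p+1\le e^{\ell_m}$ and weight $(3N_m)^b$. In Lemma \ref{lem:trade}, $q+1\le9(p+1)^2w$. Therefore
\begin{align}
\ell_{bm}\le2\ell_m+b\log(3N_m)+\log9. \notag
\end{align}
For $n\ge2$, take $j:=\lceil\sqrt{\log_2n}\,\rceil$ and $b:=2^j$, so that $b^j\ge n$ and $b^{j-1}\le n^2$. Iterating the recursion $j$ times from $m=1$ gives
\begin{align}
\ell_n\le2^j\big(b\log(3N_{n^2})+\log9\big)\le c'd^2\,4^{\sqrt{\log_2n}}\log(n+1), \notag
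\end{align}
where $c'$ is an absolute constant. By \eqref{eq:upper} and \eqref{eq:lower}, $\D_n-n\D^\infty\le\ell_n+\log(6N_n)$. This proves \eqref{eq:pptrate}.

\medskip
\noindent\textbf{Part (ii):} Write $\rho$ for the joint state and $\rho_1,\rho_2$ for its marginals. Let $(Z_j)$ and $(Z_j')$ be the dual chains of the $n$-copy certificates constructed above for $A_1B_1$ and $A_2B_2$. The chain $(Z_j\otimes Z_j')$ ends in $I$, so $\tr{\sigma(Z_0\otimes Z_0')}\le1$ for every PPT state $\sigma$. By \eqref{eq:var} and \eqref{eq:upper},
\begin{align}
\D_n(\rho)\ge\tr{\rho_1^{\otimes n}\log Z_0}+\tr{\rho_2^{\otimes n}\log Z_0'}\ge\D_n(\rho_1)+\D_n(\rho_2)-n^{o(1)}. \notag
\end{align}
Divide by $n$ and let $n\to\infty$. For a product state, the reverse inequality holds because tensor products of PPT states are PPT.

\subsection{Proof of Corollary \ref{cor:families}}

The PPT case follows from \eqref{eq:pptrate}. In the second case, \eqref{eq:kw} shows that $e^{\Lambda_n}/N_n$ lies in the polar set, and hence so do its tensor powers. By \eqref{eq:var} and \eqref{eq:mean},
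\begin{align}
n\D^\infty(\rho)\ge\tr{\rho^{\otimes n}\Lambda_n}-\log N_n\ge\D_n(\rho)-\log N_n. \notag
\end{align}

\subsection{Proof of Theorem \ref{thm:stein}}

Let $t_n(\varepsilon):=\min\{t:\PP(n\hat D_n\le t)\ge\varepsilon\}$. We claim that, for $0<\varepsilon<\varepsilon'<1$,
\begin{align}
t_n(\varepsilon)-\log N_n\le-\log\beta_{n,\varepsilon}(\rho)\le t_n(\varepsilon')-2\log\big(\sqrt{1-\varepsilon}-\sqrt{1-\varepsilon'}\big). \label{eq:quantile}
\end{align}

For the lower bound, let $T$ be the spectral projection $\{\Lambda_n\ge t\}$, with $t=t_n(\varepsilon)$. It accepts $\rho^{\otimes n}$ with probability at least $1-\varepsilon$. Since $T\le e^{-t}e^{\Lambda_n}$, \eqref{eq:kw} gives $\tr{\sigma T}\le N_ne^{-t}$ for all $\sigma\in\cF_n$.

For the upper bound, let $T$ be any feasible test and let $t=t_n(\varepsilon')$. Let $\psi$ purify $\rho$, and let $v\in\Sy_n$ be the projection of $\psi^{\otimes n}$ onto $\{\Lambda_n\le t\}$. Then $\norm{\psi^{\otimes n}-v}^2\le1-\varepsilon'$, and
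\begin{align}
|v\rangle\langle v|\le e^t(e^{-\Lambda_n}\otimes I)\Pi_n. \notag
\end{align}
The right-hand side has marginal $e^t\sigma_n$ on $\HH^{\otimes n}$. Hence
\begin{align}
\sqrt{1-\varepsilon}\le\big\|(T^{1/2}\otimes I)\psi^{\otimes n}\big\|\le\sqrt{1-\varepsilon'}+\sqrt{e^t\tr{\sigma_nT}}, \notag
\end{align}
which proves \eqref{eq:quantile}.

By Theorem \ref{thm:moments} and Chebyshev's inequality, $|t_n(\varepsilon)-\D_n(\rho)|\le C_\varepsilon\sqrt n$ for every $\varepsilon$. Together with \eqref{eq:quantile}, this proves Part (i).

By \eqref{eq:quantile} and continuity of $\Phi^{-1}$, the expansion \eqref{eq:second} holds for all $\varepsilon$ if and only if
\begin{align}
\frac{t_n(\varepsilon)-n\D^\infty(\rho)}{\sqrt n}\longrightarrow\sqrt{V(\rho)}\,\Phi^{-1}(\varepsilon)\qquad\text{for all }\varepsilon\in(0,1). \notag
\end{align}
This convergence of quantiles is equivalent to $\sqrt n(\hat D_n-\D^\infty(\rho))\wto N(0,V(\rho))$. Part (ii) now follows from Theorem \ref{thm:uniform} and Corollary \ref{cor:families}, and Part (iii) from Theorem \ref{thm:criterion}.

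\appendices
\section{Proof of Lemma \ref{lem:tech}}

\noindent\textbf{Part (i):} Complete $e_0=\psi$ to an orthonormal basis of $\KK$, and put $J_j:=(|e_0\rangle\langle e_j|)^{(n)}$ for $1\le j<d^2$. In the occupation number basis, $J_j^*J_j$ is diagonal with entries $k_j(k_0+1)$. Summing over $j$ gives $\cN_\psi(n-\cN_\psi+1)$, so
\begin{align}
\cN_\psi^2+\sum_{j\ge1}J_j^*J_j=(n+1)\cN_\psi. \notag
\end{align}
Each of the $d^2$ operators $J\in\{\cN_\psi,J_1,J_2,\dots\}$ annihilates $\psi^{\otimes n}$. Hence $\|JB\psi^{\otimes n}\|=\|[J,B]\psi^{\otimes n}\|\le\Lip(B)$, which proves the second inequality. The first holds because $\cN_\psi\ge1$ on the orthogonal complement of $\psi^{\otimes n}$.

\medskip
\noindent\textbf{Part (ii):} Fix $j$, and let $k_j$ be the probability density proportional to $|\operatorname{Tr}u|^{2j}$ on the unitary group of $\KK$. Put $B_n':=\int k_j(u)B_n^u\,du$. As $j\to\infty$, $k_j$ concentrates near the scalar unitaries, which act trivially. Since $\Lip(B_n)$ is bounded, $\sup_n\|B_n'-B_n\|\le\eta_j$ for some $\eta_j\to0$.

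Under the action $B\mapsto B^u$, the operators on $\Sy_n$ decompose without multiplicity as $\bigoplus_{i=0}^n\mathcal W_i$, where $\mathcal W_i$ has highest weight $(i,0,\dots,0,-i)$. The function $|\operatorname{Tr}u|^{2j}$ is the character of $\KK^{\otimes j}\otimes\bar\KK^{\otimes j}$, which contains no $\mathcal W_i$ with $i>j$. Thus $B_n'\in\bigoplus_{i\le j}\mathcal W_i$.

For $n\ge j$, consider the map $K\mapsto\Pi_n(K\otimes I)\Pi_n$ on the operators of $\Sy_j$. It is equivariant and preserves the function $\psi\mapsto\langle K\rangle_\psi$, which determines $K$. The map is therefore injective, and its range is $\bigoplus_{i\le j}\mathcal W_i$. So $B_n'=\Pi_n(K_n\otimes I)\Pi_n$ for some Hermitian $K_n$ on $\Sy_j$. The functions $\langle K_n\rangle_\psi=\langle B_n'\rangle_\psi$ are uniformly bounded and are at least $-o(1)$. By equivalence of norms in fixed dimension, $\norm{K_n}$ is bounded.

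By the finite de Finetti theorem \cite{CKMR}, the $j$-copy marginal of any state on $\Sy_n$ lies within $O(d^2j/n)$ in trace norm of a mixture of states $|\psi\rangle\langle\psi|^{\otimes j}$. Hence $B_n'\ge-o(1)I$, and so $B_n\ge-(\eta_j+o(1))I$. Letting $j\to\infty$ completes the proof.

\end{document}
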